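\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\Large
\begin{center}{\bf On the distribution of mass and the efficiency of mechanical systems}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\normalsize

\begin{abstract}
The efficiency of a self-propelled system of $N$ parts on a line, with Lagrangian $|v|^\sigma$, $\sigma>1$, $\sigma\ne2$, is maximized over the masses as well as the gait. It is proved that finitely many parts attain the limiting efficiency only for a countable dense set of exponents, all of them transcendental. The loss with $N$ parts is $N^{-(2+o(1))N}$ for every rational $\sigma$ in this range, and $((4+o(1))/N)^{2N}$ for almost every $\sigma$.
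\end{abstract}

\section{Introduction}
\subsection{Motivation}
Can four walkers take turns so that each of them walks for exactly three fifths of the day, and exactly three fifths of their total weight is walking at every moment? If they weigh the same, they cannot. If one weighs twice as much as each of the others, they can. The heavy one spends a fifth of the day with each companion, and the three light ones walk together for the remaining two fifths.

The designer of a crawling machine meets the same puzzle. In the model of Wolansky [W], a machine is a collection of masses which move periodically relative to each other, and it advances because the friction is nonlinear. For a power law of friction, the most economical way to advance is to let a fraction $\theta$ of the mass move at one velocity and the rest at another. The power determines $\theta$. Since the machine must hold together, each part must also spend the fraction $\theta$ of its time in the first group. Equal parts offer only the fractions $j/N$. How much is gained by making the parts unequal?

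In [W] the masses are given. It is proved there that a homogeneous system which can move at all has a most efficient gait, of efficiency less than $1$. For optimal gaits in other models of crawling see [AAD], [Al] and the references there. The best bound on the efficiency which holds for all masses follows from a result of Cox [C], who found the sharp constant comparing the mean of a random variable with its $L^\sigma$ center. We know of no earlier determination of how closely $N$ freely chosen masses approach this bound.

Another related line of work concerns linear systems with coefficients $0$ and $1$. Their solutions can have denominators of the order $N^{(1/2+o(1))N}$ allowed by Hadamard's inequality; see [AV], and [HIPT] for a similar phenomenon in matrix games. Following Shitov's work on determinants, Prajapati [P] realized every denominator by a nonnegative solution of a system of nearly minimal size.

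\subsection{Objectives and outline of results}
Let $E_N$ be the supremum of the efficiencies of systems with at most $N$ parts, and let $E=\lim E_N$. In section~\ref{model} we recall the model, compute $\theta$ and $E$, and introduce the set $\Theta_N$ of fractions for which the puzzle can be solved by at most $N$ walkers.

In section~\ref{opt} we prove, for $\sigma>1$, $\sigma\neq2$, that $E-E_N$ equals $\dist(\theta,\Theta_N)^2$ up to a factor $O(N^2)$. This takes into account all gaits, with any number of velocities. We then decide when $E$ is attained, and otherwise express the upper and lower rates of convergence through the irrationality exponent of $\theta$. For the quartic Lagrangian, for example,
$$\lim_{N\to\infty}N^2\Big(\frac4{27}-E_N\Big)^{1/N}=16 ,$$
whereas $N$ equal masses lose at least a constant times $N^{-4}$.

\section{Description of the model}\label{model}
Fix $\sigma>1$, $\sigma\ne2$. (For $\sigma=2$ no system moves [W].) Put $k=\sigma-1$ and $\phi(v)=|v|^{\sigma-2}v$. The letters $c,C$ denote positive constants depending on $\sigma$, and $\one$ is a vector of ones.

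\begin{definition}
A system of $N$ parts consists of masses $m_i>0$, $\sum_1^Nm_i=1$, and a gait $y\in W^{1,\sigma}([0,1];\R^N)$ with $y(0)=y(1)$. Its velocity $\dot x(t)$ is the minimizer of $\xi\mapsto\sum m_i|\dot y_i(t)+\xi|^\sigma$.
\end{definition}

The velocities $w_i=\dot y_i+\dot x$ of the parts relative to the ground thus satisfy
\begin{equation}\label{law}
\sum_im_i\phi(w_i(t))=0\ \ \text{a.e.},\qquad \int_0^1w_i\,dt=\overline v:=\int_0^1\dot x\,dt\ \ \text{for all } i .
\end{equation}
As in [W], the {\it efficiency} is
$$e_\sigma=\frac{|\overline v|^\sigma}{\int_0^1\sum m_i|w_i|^\sigma dt},$$
with $e_\sigma=0$ if $\overline v=0$. It is unchanged when $y$ is multiplied by a nonzero real number.

\begin{definition}
A matrix $A$ is $\rho$-balanced if there are probability vectors $m,\tau$ with positive entries such that $A\tau=\rho\one$ and $A^Tm=\rho\one$. We write $\rho\in\Theta_N$ if some $0/1$ matrix with at most $N$ rows is $\rho$-balanced.
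\end{definition}

Rows stand for parts, of masses $m_i$, and columns for phases, of durations $\tau_j$. By the minimax theorem, $\Theta_N$ is also the set of values of $0/1$ matrix games with at most $N$ rows. Circulant matrices give $j/N\in\Theta_N$, and the walkers give $3/5\in\Theta_4$.

Write $\rho\in(1/2,1)$ as $\rho=(1+\tanh kr)/2$, $r>0$, and set
$$V=\frac{\sinh((k-1)r)}{\cosh kr},\quad a_\rho=\frac{\exp(-r)}V,\quad b_\rho=-\frac{\exp r}V,\quad
F(\rho)=\frac{|\sinh((k-1)r)|^\sigma}{\cosh r\,(\cosh kr)^k}.$$
Since $\rho$ and $1-\rho$ equal $\exp(\pm kr)/(2\cosh kr)$, substitution gives
\begin{equation}\label{two}
\begin{gathered}
\rho a_\rho+(1-\rho)b_\rho=1,\qquad \rho\phi(a_\rho)+(1-\rho)\phi(b_\rho)=0,\\
\rho|a_\rho|^\sigma+(1-\rho)|b_\rho|^\sigma=1/F(\rho).
\end{gathered}
\end{equation}

\begin{lemma}\label{gait}
If $\rho\in\Theta_N\cap(1/2,1)$, some system of at most $N$ parts has efficiency $F(\rho)$.
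\end{lemma}
\begin{proof}
Divide $[0,1]$ into intervals of lengths $\tau_j$. On the $j$th interval let $\dot y_i=a_\rho-1$ if $A_{ij}=1$, and $\dot y_i=b_\rho-1$ otherwise. The identities (\ref{two}) say, in turn, that $y$ is periodic, that $\dot x\equiv1$, and that $e_\sigma=F(\rho)$.
\end{proof}

\begin{lemma}\label{theta}
$F$ has exactly one critical point $\theta=\theta(\sigma)$ in $(1/2,1)$. It corresponds to the positive root of
\begin{equation}\label{crit}
\cosh kr=k\cosh r .
\end{equation}
The map $\sigma\mapsto\theta$ is smooth with positive derivative on $(1,2)$ and $(2,\infty)$, and its range is $(1/2,1)$ less one point.
\end{lemma}
\begin{proof}
We have
$$\frac{d\log F}{dr}=(k^2-1)\coth((k-1)r)-\tanh r-k^2\tanh kr
=\frac{k^2\cosh^2r-\cosh^2kr}{\sinh((k-1)r)\cosh r\cosh kr}.$$
Equation (\ref{crit}) says that $f(s)=s^{-1}\cosh s$ has the same value at $r$ and $kr$. There is $s_0$ with $f'<0$ on $(0,s_0)$ and $f'>0$ on $(s_0,\infty)$, and $f\to\infty$ at both ends. So each $s\ne s_0$ has one partner $r(s)\ne s$ on its level, and $r'(s)<0$. Hence $k=s/r(s)$ has positive derivative, and maps $(0,s_0)$ onto $(0,1)$ and $(s_0,\infty)$ onto $(1,\infty)$.
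\end{proof}

Set $E:=F(\theta)$, $a:=a_\theta$, $b:=b_\theta$. Lemma~\ref{stab} below shows that no efficiency exceeds $E$, so $E_N\to E$ by Lemma~\ref{gait}. The value itself is not new: $E^{1/\sigma}$ is the constant of [C]. Call a system {\it ideal} if $e_\sigma=E$. Our questions are:
\begin{description}
\item{i)} Is there an ideal system?
\item{ii)} If there is none, how fast does $E_N$ approach $E$?
\end{description}

\section{Optimal masses}\label{opt}
Both answers depend on the arithmetic of $\theta$, so we begin there.

\begin{lemma}\label{arith}
If $\sigma$ is rational, then $\theta$ is algebraic and irrational. If $\sigma$ is algebraic and irrational, then $\theta$ is transcendental.
\end{lemma}
\begin{proof}
Let $z=\exp 2r>1$ and $u=z^k=\theta/(1-\theta)$. Then (\ref{crit}) reads
\begin{equation}\label{uz}
(u+1)^2/u=k^2(z+1)^2/z .
\end{equation}
If $k$ and $u$ are algebraic, so is $z$. The Gelfond--Schneider theorem [B] states that $z^k$ is transcendental for algebraic $z\neq0,1$ and algebraic irrational $k$. This proves the second claim.

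Let $k=i/j$ in lowest terms, $i\neq j$, and write $u=\zeta^i$, $z=\zeta^j$, $\zeta>1$. Then (\ref{uz}) is a nontrivial algebraic equation for $\zeta$, so $\theta$ is algebraic. Suppose $u$ is rational. Then $z+1/z$ and $z^i=u^j$ are rational. If $z$ were irrational, conjugation would give $z^i=z^{-i}$, which is false. So $z$ is rational, and hence $\zeta=P/R$ with coprime $P>R\ge1$. The equation is symmetric in $i,j$, so we may assume $i>j$ and write it as
\begin{equation}\label{PR}
j^2(P^i+R^i)^2=i^2(P^j+R^j)^2(PR)^{i-j}.
\end{equation}
Since $P^i+R^i$ is prime to $PR$, it divides $i(P^j+R^j)$. Modulo $G=\gcd(P^i+R^i,P^j+R^j)$ we have $\zeta^i\equiv\zeta^j\equiv-1$. Thus $\zeta^2\equiv1$, and $\zeta\equiv-1$ because one of $i,j$ is odd. So $G$ divides $P+R$, and $P^i+R^i\le i(P+R)$.

For $P\ge3$ this is impossible, since $P^i-iP\ge3(i-1)$ and $R^i-iR\ge1-i$. So $P=2$, $R=1$ and $i\le3$. None of $(i,j)=(2,1),(3,1),(3,2)$ satisfies (\ref{PR}).
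\end{proof}

The {\it irrationality exponent} $\mu\in[2,\infty]$ of an irrational $\theta$ is the supremum of all $\mu'$ for which $|\theta-p/q|<q^{-\mu'}$ has infinitely many solutions. We read $\mu/(\mu-1)$ as $1$ when $\mu=\infty$.

\subsection{Main result}
\begin{theorem}\label{main}
Let $\sigma>1$, $\sigma\ne2$.
\begin{description}
\item{a)} For every $N\ge1$,
$$cN^{-2}\dist(\theta,\Theta_N)^2\le E-E_N\le C\dist(\theta,\Theta_N)^2 .$$
\item{b)} An ideal system exists if and only if $\theta$ is rational. This happens for a countable dense set of exponents $\sigma$, none of them algebraic.
\item{c)} If $\theta$ is irrational, with irrationality exponent $\mu$, then
$$\limsup_{N\to\infty}\frac{-\log(E-E_N)}{N\log N}=\mu,\qquad
\liminf_{N\to\infty}\frac{-\log(E-E_N)}{N\log N}=\frac{\mu}{\mu-1}.$$
In particular, $E-E_N=N^{-(2+o(1))N}$ for every rational $\sigma$.
\item{d)} For almost every $\sigma$, and whenever $\theta$ is a quadratic irrational,
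$$E-E_N=(4/N)^{2N}\exp\big(O(N^{7/8})\big).$$
\end{description}
\end{theorem}

\noindent{\bf Remark:} For $\sigma=4$, equation (\ref{crit}) gives $\cosh^2r=3/2$, so $\theta=\frac12+\frac{5\sqrt3}{18}$ and $E=\frac4{27}$. Part d) then gives the limit in the introduction.

\medskip\noindent{\bf Remark:} These rates require specially chosen masses. By Lemma~\ref{stab}, every system satisfies
$$E-e_\sigma\ge c\min_{I\subset\{1,\dots,N\}}\Big|\sum_{i\in I}m_i-\theta\Big|^2 .$$
For equal masses and $\sigma=4$ this is at least $cN^{-4}$. If $m$ is uniformly distributed in the simplex, each nontrivial subset sum has density at most $N$. So, with probability tending to $1$, every gait loses at least $5^{-N}$.

\medskip
There are two difficulties in the proof. A nearly ideal gait is balanced only on average, and a very light part or a very short phase may be far from balance. Discarding these by Markov's inequality loses a power of the error, which would spoil the exponents in c) and d). In the other direction, we need balanced matrices for all fractions near $\theta$ with denominators almost up to Hadamard's bound.

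\subsection{Stability}
For a matrix $A$, probability vectors $m,\tau$ and real numbers $\rho,\rho'$, define the residuals and the {\it defect} by
$$R=A\tau-\rho\one,\qquad S=A^Tm-\rho'\one,\qquad \Phi=\sum_im_i|R_i|+\sum_j\tau_j|S_j| .$$
We bound the defect by the usual method for moment problems, a nonnegative function which vanishes on the extremal values.

\begin{lemma}\label{cert}
There are $\alpha,\beta\in\R$ such that
$$g(v):=|v|^\sigma-\alpha(v-1)-\beta\phi(v)-1/E$$
vanishes at $a$ and $b$, is positive elsewhere, and has $g''(a),g''(b)>0$.
\end{lemma}
\begin{proof}
As $a,b\neq0$ and $|a|\ne|b|$, we have $\phi'(a)\ne\phi'(b)$. So we can choose $\alpha,\beta$ with $g'(a)=g'(b)=0$. By (\ref{two}),
$$\rho g(a_\rho)+(1-\rho)g(b_\rho)=1/F(\rho)-1/E .$$
The right side and its derivative vanish at $\rho=\theta$. Hence $\theta g(a)+(1-\theta)g(b)=0$ and $g(a)-g(b)=0$, so $g(a)=g(b)=0$.

We have $\beta\neq0$, since otherwise $g$ would be strictly convex. For $v\ne0$,
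$$g''(v)=k|v|^{\sigma-4}v\big(\sigma v-\beta(\sigma-2)\big).$$
View $g'$ as a continuous map into $[-\infty,\infty]$; if $\sigma<2$ it has the same infinite limit on both sides of $0$. The points $0$ and $\beta(\sigma-2)/\sigma$ divide $\R$ into three closed intervals, on which $g'$ strictly increases, decreases and increases. Since $g(a)=g(b)$, there is a third zero of $g'$ between $a$ and $b$. So $g'$ has exactly three zeros, one in the interior of each interval, and $a,b$ are the outer ones. The signs of $g'$ are therefore $-,+,-,+$, and the claims follow.
\end{proof}

\begin{lemma}\label{stab}
Every system has $e_\sigma\le E$. Moreover, if $m$ is its vector of masses, there are a $0/1$ matrix $A$ and a positive probability vector $\tau$ whose defect, for $\rho=\rho'=\theta$, satisfies $\Phi\le C\sqrt{E-e_\sigma}$.
\end{lemma}
\begin{proof}
Such a defect is always at most $2$, so we may assume $e_\sigma\ge E/2$ and scale so that $\overline v=1$. By (\ref{law}),
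$$\Delta:=\frac1{e_\sigma}-\frac1E=\int_0^1\sum_im_ig(w_i)\,dt\ge0 .$$
Let $\pi(v)$ be the point of $\{a,b\}$ nearest to $v$, taking $a$ in case of a tie. By Lemma~\ref{cert}, and since $g(v)\sim|v|^\sigma$ at infinity,
\begin{equation}\label{point}
|\pi(v)-v|+|\phi(\pi(v))-\phi(v)|\le C\big(\sqrt{g(v)}+g(v)\big).
\end{equation}
Put $\chi_i(t)=1$ if $\pi(w_i(t))=a$, and $\chi_i(t)=0$ otherwise. The columns of $A$ are the values which $\chi$ takes on sets of positive measure, and the $\tau_j$ are these measures. By (\ref{law}) and (\ref{two}),
\begin{align*}
(a-b)\Big(\int_0^1\chi_i\,dt-\theta\Big)&=\int_0^1(\pi(w_i)-w_i)\,dt,\\
(\phi(a)-\phi(b))\Big(\sum_im_i\chi_i-\theta\Big)&=\sum_im_i\big(\phi(\pi(w_i))-\phi(w_i)\big).
\end{align*}
Now (\ref{point}) and the Cauchy--Schwarz inequality give $\Phi\le C(\sqrt\Delta+\Delta)$. Finally, $\Delta\le2(E-e_\sigma)/E^2\le1/E$.
\end{proof}

\subsection{Rounding}
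The next lemma turns balance on average into exact balance, however small the weights are. It shrinks supports as in the proof of Carath\'eodory's theorem, on both sides of the matrix.

\begin{lemma}\label{round}
Let $A$ be a real matrix with at most $N$ rows, and let $m,\tau$ be positive probability vectors with defect $\Phi_0$ for $\rho=\rho'=\theta$. Then some submatrix of $A$ is $\rho_*$-balanced, with $|\rho_*-\theta|\le2N\Phi_0$.
\end{lemma}
\begin{proof}
For any data, $m^TA\tau=\rho+m\cdot R=\rho'+\tau\cdot S$. Hence
\begin{equation}\label{close}
|\rho-\rho'|\le\Phi .
\end{equation}

A {\it column step} is allowed if $A$ has more columns than rows, or if $A$ is square and $R\ne0$. Consider the homogeneous system
$$A\eta-\gamma\one=\lambda R,\qquad \one\cdot\eta=0$$
in the unknowns $(\eta,\gamma,\lambda)$, imposing $\lambda=0$ in the first case. In both cases there are more unknowns than equations. So there is a nonzero solution, and it must have $(\eta,\lambda)\ne0$.

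Replace $(\tau,\rho)$ by $(\tau+z\eta,\rho+z\gamma)$. This multiplies $R$ by $1+z\lambda$ and leaves $m,\rho',S$ unchanged. The conditions $\tau+z\eta\ge0$, $1+z\lambda\ge0$ define a closed interval which contains $0$ and is not all of $\R$. On it $\Phi$ is affine and nonnegative, so it has a minimum at a finite endpoint. Move to that endpoint and delete the columns of weight zero. The defect has not increased, and either a column has been deleted or $R$ has changed from nonzero to zero.

A {\it row step} is the same operation for $A^T$, and changes $(m,\rho')$. No step of either kind destroys the property $R=0$ or the property $S=0$. So any sequence of steps terminates, and contains at most $(N-1)+1=N$ row steps. When no step is allowed, the matrix is square and $R=S=0$. It is then balanced, with $\rho_*=\rho=\rho'$.

The number $\rho'$ starts at $\theta$ and changes only in row steps. During such a step $\rho$ is fixed, so by (\ref{close}) the change in $\rho'$ is at most $2\Phi_0$.
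\end{proof}

\subsection{Balanced matrices}
Put
$$H_N=2^{-N-1}(N+2)^{(N+2)/2},\qquad Q_N=(N/4)^{N/2}\exp(-N^{7/8}).$$
The first lemma is classical; compare [SS].

\begin{lemma}\label{had}
Every $\rho\in\Theta_N$ is a fraction with denominator at most $H_N$.
\end{lemma}
\begin{proof}
Let $A$ be $\rho$-balanced. The system $A\eta+\gamma\one=0$, $\one\cdot\eta=1$ is solvable, and multiplication by $m^T$ shows that every solution has $\gamma=-\rho$. Apply Cramer's rule to a solution supported on independent columns of the system. The denominator is a $0/1$ determinant of order $n\le N+1$, so by Hadamard's bound it is at most $2^{-n}(n+1)^{(n+1)/2}\le H_N$ in absolute value.
\end{proof}

\begin{lemma}\label{build}
Let $0<\eps<1/2$ and $N\ge N_0(\eps)$. Every fraction $p/q\in[\eps,1-\eps]$ with $q\le Q_N$ belongs to $\Theta_N$.
\end{lemma}

\noindent{\bf Remark:} The closest result we know is Theorem 5.2 of [P]. We need the numerator as well as the denominator, and positive weights on both sides, so we give a full proof. Quadratic characters, large primitive relations and rounding along a lattice all occur in [P], which credits a probabilistic construction of such relations to Kuhlmann, Oertel and Wengiel. Encodings by logarithmically many binary rows go back to Cherkashin and Petrov and to Shitov; see the references in [P]. The estimate for a random vector in a subspace is Odlyzko's [O].

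\begin{proof}
Call an integer vector $u$ {\it $K$-fine} if its entries have greatest common divisor $1$ and $u^\perp$ is spanned over $\R$ by integer vectors $f_l$ with $\sum_l|(f_l)_i|\le K$ for every $i$. We use the following property.
\begin{description}
\item{$(*)$} If $u$ is $K$-fine and $h$ is a real vector with $u\cdot h\in\Z$, then $h$ is a convex combination of integer vectors $z$ with $u\cdot z=u\cdot h$ and $\|z-h\|_\infty\le K$.
\end{description}
Indeed, write $h=z_0+\sum\lambda_lf_l$ with $z_0$ integral, and round each $\lambda_l$ up or down at random, preserving its mean.

For large $X$ there is a prime in $[X-X^{0.525},X]$ by [BHP]. So we can choose a prime $n\in[N-2N^{0.86},N-N^{0.86}]$. Set
$$d=\lceil n^{6/7}\rceil,\qquad n'=n+9d,\qquad \omega=\tfrac12\sqrt n-3n^{1/3}.$$
Then $\log\omega^n=\frac N2\log\frac N4-O(N^{0.86}\log N)$, so $q\le\omega^n$. All estimates below are for $N\geq N_0(\eps)$ and are uniform in $p,q$.

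\medskip\noindent{\it Step 1. There is an $n\times n'$ matrix $M$ of zeros and ones, with equal row sums, whose columns generate $\Z^n$, and with $|M^T\nu|\ge\omega|\nu|$ for all $\nu\in\R^n$.}

Let $B_{ij}=1$ if $i-j$ is a nonzero square modulo $n$, and $B_{ij}=0$ otherwise. This circulant has eigenvalues $(n-1)/2$ and $(-1\pm G)/2$, where $G$ is a Gauss sum of modulus $\sqrt n$. Flip its entries independently with probability $n^{-2/3}$, obtaining $B'$. By Chernoff's bound, with probability tending to $1$ no row or column has more than $2n^{1/3}$ flips. Then $\|B'-B\|\le2n^{1/3}$, all singular values of $B'$ are at least $\omega$, and $0<|\det B'|\le n^n$.

If $B'$ has corank at least $d$ modulo a prime, then some $d$ columns lie in the span of the other $n-d$. Condition on those others. On their span, some $d$ coordinates are determined by the remaining ones. So each of the $d$ columns falls in the span with probability at most $(1-n^{-2/3})^d$. Summing over sets of columns and primes up to $n^n$ gives at most
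$$2^nn^n\exp(-n^{-2/3}d^2)\le(2n)^n\exp(-n^{22/21})\to0 .$$
We may therefore fix a $B'$ as above whose corank is less than $d$ modulo every prime.

Append $4d$ independent uniform $0/1$ columns. Modulo a prime, each of them escapes any given proper subspace with probability at least $1/2$, since that subspace misses some unit vector. By Hoeffding's inequality, the rank stays below $n$ with probability at most $\exp(-d/2)$. Only the primes dividing $\det B'$ matter, and there are at most $n\log_2n$ of them. So some choice has rank $n$ modulo every prime, and its columns generate $\Z^n$. Its row sums differ by at most $4n^{1/3}+4d\le5d$, and $5d$ more columns make them equal.

\medskip\noindent{\it Step 2. There is an $(n')^2$-fine vector $\xi\in\Z^{n'}$ with $M\xi=0$ and $|\xi|\ge q$.}

Since $M$ has an integer right inverse, its rows generate a primitive lattice $L$, that is, one containing all integer points of its span. Its covolume is at least $\omega^n$.

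While the rank of $L$ is less than $n'-1$, enlarge it as follows. The projection $\Gamma$ of $\Z^{n'}$ on $L^\perp$ is a lattice of rank at least $2$, generated by vectors of length at most $1$. Vectors $\gamma_1,\gamma_2$ realizing its first two successive minima have length at most $1$ and generate all points of $\Gamma$ in their plane. So each $\gamma_2+j\gamma_1$, $j\ge0$, is primitive in $\Gamma$, and the first of these with length at least $1$ has length at most $2$. Adjoin an integer preimage of it to $L$. The new lattice is primitive, and the covolume has not decreased.

At the end $L=\xi^\perp\cap\Z^{n'}$ for a primitive vector $\xi$, and $|\xi|$ is the covolume of $L$. So $|\xi|\ge\omega^n\ge q$. The basis we built has Gram--Schmidt vectors of length at most $\sqrt{n'}$. Subtracting integer multiples of earlier basis vectors, we make all Gram--Schmidt coefficients at most $1/2$ in absolute value. The basis vectors then have length at most $n'$.

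\medskip\noindent{\it Step 3. The durations.}

Let $Z=\|\xi\|_\infty+1$, $u_i=\xi_i+Z$ for $i\le n'$, and $u_{n'+1}=Z$. Let $W$ be the sum of these $n'+1$ positive integers. Since $M\xi=0$ and the row sums are equal, $W'=\sum_{i\le n'}M_{ji}u_i\le W$ does not depend on $j$. With $D=\lfloor W/(\eps q)\rfloor+1$, put
$$u_{n'+2}=Dp-W',\qquad u_{n'+3}=D(q-p)-(W-W').$$
Both are positive. Let $h_j$ be the $j$th row of $M$ followed by $0,1,0$. Then
$$u\cdot\one=Dq,\qquad u\cdot h_j=Dp\quad(1\le j\le n).$$

We claim that $u$ is $n^{O(1)}$-fine. Each of its last three entries $X$ satisfies $X\le Dq\le W/\eps+q\le n^{O(1)}|\xi|$. By $(*)$ applied to $X\xi/|\xi|^2$, we have $X=\xi\cdot z$ for an integer vector $z$ of size $n^{O(1)}$. These three relations and the basis of Step 2 show that $(\xi,u_{n'+1},u_{n'+2},u_{n'+3})$ is $n^{O(1)}$-fine. To pass to $u$, subtract from coordinate $n'+1$ of each spanning vector the sum of its first $n'$ coordinates.

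\medskip\noindent{\it Step 4. The masses.}

Let $\rho=p/q$, $\kappa=\eps/2$, $\overline h=n^{-1}\sum h_j$ and $h=\rho\one-\kappa(\overline h-\rho\one)$. Then $u\cdot h=Dp$, and the entries of $h$ lie in $[\eps/2,1-\eps/2]$. Apply $(*)$ to $2^lh$, with a sufficiently large $l=O(\log n)$. It expresses $h$ as a convex combination of points $z\in2^{-l}\Z^{n'+3}$ with $u\cdot z=Dp$ and $|z-h|\le n^{-2}$. Their entries lie in $[\eps/4,1-\eps/4]$.

The space $\{\sum\nu_jh_j:\sum\nu_j=0\}$ has codimension $9d+4$. By Carath\'eodory's theorem in the quotient, some convex combination $h'$ of at most $9d+5$ of the points $z$, with positive coefficients, satisfies $h-h'=\sum\nu_jh_j$, $\sum\nu_j=0$. Step 1 gives $|\nu|\le|h-h'|\le n^{-2}<\kappa/n$. Thus all coefficients in
$$(1+\kappa)\rho\one=h'+\sum_j(\kappa/n+\nu_j)h_j$$
are positive. The matrix whose rows are the $h_j$ and these points $z$ is therefore $\rho$-balanced, with $\tau=u/(Dq)$.

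\medskip\noindent{\it Step 5. Removing the fractional entries.}

The vector $v=(v_0,\dots,v_l)=(1,1,2,4,\dots,2^{l-1})$ has sum $2^l$. It is $3$-fine, by the relations $v_0=v_1$ and $2v_i=v_{i+1}$, $1\le i<l$. Let $J=\lceil12/\eps\rceil$. Replace each of the rows $z$ by $l+1$ groups of $J$ rows, and give each row in group $i$ the share $v_i/(2^lJ)$ of the old mass.

Let $\gamma$ be an entry of the old row. Then $3\le J\gamma\le J-3$ and $v\cdot J\gamma\one\in\Z$. By $(*)$ there is a random vector $\zeta\in\{0,\dots,J\}^{l+1}$ with mean $J\gamma\one$ and with $v\cdot\zeta=2^lJ\gamma$. In group $i$, put ones in a uniformly chosen set of $\zeta_i$ rows and zeros in the rest. Each new entry has expectation $\gamma$, and the average of the new entries, weighted by mass, is always exactly $\gamma$.

Do this independently for all fractional entries of a column. Replace the column by all possible outcomes, dividing its duration according to their probabilities. The result is a $\rho$-balanced $0/1$ matrix with at most $n+(9d+5)(l+1)J\le N$ rows.
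\end{proof}

\subsection{Proof of Theorem~\ref{main}}
a) By Lemmas~\ref{stab} and \ref{round}, every system of at most $N$ parts satisfies
$$\dist(\theta,\Theta_N)\le CN\sqrt{E-e_\sigma}.$$
This gives the lower bound. If the distance is less than a suitable constant, the upper bound follows from Lemma~\ref{gait} and $F'(\theta)=0$. Otherwise it follows from $E-E_N\le E$.

\medskip
b) If $\theta=p/q$, then $\theta\in\Theta_q$ and Lemma~\ref{gait} gives an ideal system. Conversely, an ideal system of $N$ parts forces $\dist(\theta,\Theta_N)=0$, and $\Theta_N$ is a finite set of rationals by Lemma~\ref{had}. The remaining claims follow from Lemmas~\ref{theta} and \ref{arith}.

\medskip
c) Let $\delta(Q)=\min\{|\theta-p/q|:p,q\in\Z,\ 1\le q\le Q\}$. By a), Lemma~\ref{had}, and Lemma~\ref{build} with $\eps=(1-\theta)/2$, we have for large $N$
\begin{equation}\label{sand}
cN^{-2}\delta(H_N)^2\le E-E_N\le C\delta(Q_N)^2 .
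\end{equation}
The function $\delta$ is monotone, and both $\log H_N$ and $\log Q_N$ are asymptotic to $\frac12N\log N$. So the upper and lower limits of $\ell(Q)=-\log\delta(Q)/\log Q$ along either sequence equal those for $Q\to\infty$. By (\ref{sand}) they are the limits in c). The upper limit is $\mu$ by the definition of $\mu$.

Dirichlet's theorem gives $q\le Q$ and $p$ with
\begin{equation}\label{dir}
|q\theta-p|\le1/Q,\qquad\text{hence}\qquad\delta(Q)\le1/(qQ).
\end{equation}
So $\liminf\ell\ge1$. If $\mu<\mu'<\infty$, then $|q\theta-p|\ge c'q^{1-\mu'}$ for some $c'>0$ independent of $p,q$. Thus $q\ge(c'Q)^{1/(\mu'-1)}$ in (\ref{dir}). Letting $\mu'\downarrow\mu$ gives $\liminf\ell\ge\mu/(\mu-1)$.

The reverse inequality is clear for $\mu=2$. Otherwise take $2<\mu'<\mu$, and a fraction with $\eta=|\theta-p/q|<q^{-\mu'}$ and $q$ large. Put $Q=1/(2q\eta)$, so that $q^{\mu'-1}\le2Q$. Any other fraction with denominator at most $Q$ is at distance at least $1/(qQ)=2\eta$ from $p/q$. Hence
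$$\delta(Q)\ge\eta=\frac1{2qQ}\ge(2Q)^{-\mu'/(\mu'-1)}.$$
Letting $q\to\infty$ and then $\mu'\uparrow\mu$ proves the claim.

For rational $\sigma$, Lemma~\ref{arith} shows that $\theta$ is algebraic and irrational. Roth's theorem [R] states that such numbers have $\mu=2$.

\medskip
d) Suppose that
\begin{equation}\label{dio}
|q\theta-p|\ge\frac{c}{q\log^2 2q}\qquad\text{for all integers }p\text{ and }q\ge1 .
\end{equation}
This holds for quadratic irrationals by Liouville's inequality, and for almost every $\theta$ by the Borel--Cantelli lemma. By Lemma~\ref{theta} it therefore holds for almost every $\sigma$. From (\ref{dio}) and (\ref{dir}),
$$\frac{c}{Q^2\log^22Q}\le\delta(Q)\le\frac{C\log^22Q}{Q^2}.$$
Both $H_N$ and $Q_N$ are $(N/4)^{N/2}\exp(O(N^{7/8}))$, so (\ref{sand}) completes the proof. \qed

\begin{center}{\bf References}\end{center}
\begin{description}
\item{[AAD]} Agostinelli, D.; Alouges, F. and DeSimone, A.: {\it Peristaltic waves as optimal gaits in metameric bio-inspired robots}, Front. Robot. AI {\bf 5}, 99, 2018.
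\item{[Al]} Alben, S.: {\it Efficient sliding locomotion with isotropic friction}, arXiv:1902.03163, 2019.
\item{[AV]} Alon, N. and V\~u, V.H.: {\it Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs}, J. Combin. Theory Ser. A {\bf 79}, 133--160, 1997.
\item{[B]} Baker, A.: {\it Transcendental Number Theory}, Cambridge University Press, 1975.
\item{[BHP]} Baker, R.C.; Harman, G. and Pintz, J.: {\it The difference between consecutive primes, II}, Proc. London Math. Soc. {\bf 83}, 532--562, 2001.
\item{[C]} Cox, D.C.: {\it A sharp inequality for the $p$-center of gravity of a random variable}, Proc. Amer. Math. Soc. {\bf 93}, 106--110, 1985.
\item{[HIPT]} Hansen, K.A.; Ibsen-Jensen, R.; Podolskii, V.V. and Tsigaridas, E.: {\it Patience of matrix games}, arXiv:1206.1751, 2012.
\item{[O]} Odlyzko, A.M.: {\it On subspaces spanned by random selections of $\pm1$ vectors}, J. Combin. Theory Ser. A {\bf 47}, 124--133, 1988.
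\item{[P]} Prajapati: {\it Positive discrepancy and the denominators of binary matrices}, arXiv:2612.28495, 2026.
\item{[R]} Roth, K.F.: {\it Rational approximations to algebraic numbers}, Mathematika {\bf 2}, 1--20, 1955.
\item{[SS]} Shapley, L.S. and Snow, R.N.: {\it Basic solutions of discrete games}, Ann. of Math. Studies {\bf 24}, 27--35, 1950.
\item{[W]} Wolansky, G.: {\it On the mobility and efficiency of mechanical systems}, arXiv preprint, 2005; ESAIM Control Optim. Calc. Var. {\bf 13}, 657--668, 2007.
\end{description}
\end{document}
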